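# Tight Approximation of Social Optima in Singleton Congestion Games with Affine and Nearly Anonymous Positive Externalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study social welfare maximization in congestion games where every player may choose any one facility and benefits from the other players on it. De Keijzer and Schäfer gave a 2-approximation algorithm for arbitrary non-negative pairwise externalities. They also proved NP-hardness for player-specific affine utilities with non-negative coefficients, where the players are anonymous. We ask how much anonymity helps.

We give a deterministic $\frac{1+\sqrt3}{2}$-approximation algorithm for the affine case and show that no smaller constant is achievable unless P = NP. More generally, fix a rational $\kappa\in(0,1]$ and suppose that, on each facility, a player's values for any two partners are within a factor $1/\kappa$ of each other. We determine the optimal approximation factor for every such $\kappa$, assuming P ≠ NP. It is always below 2. Our algorithm adds one inequality to the natural LP, stops the rounding early, and sends all remaining players to one facility.

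The factor $\frac{1+\sqrt3}{2}$ extends to all utilities that are non-negative, non-decreasing and convex in the number of users. We also classify polynomial utilities with non-negative coefficients according to which exponents occur.

## 1 Introduction

In a player-specific congestion game [13], each of $n$ players picks one of $m$ facilities, and player $i$ receives utility $u_{i,e}(z)$ if his facility $e$ has $z$ users. When these functions are increasing, a central authority faces a trade-off. It can give the players the facilities that they like, or it can gather them so that they benefit from each other.

The simplest utilities that express this trade-off are affine: $u_{i,e}(z)=a_{ie}z+b_{ie}$ with $a_{ie},b_{ie}\ge0$. Either term alone is easy to optimize. If $a=0$, every player takes his favorite facility. If $b=0$, some optimum puts all players on one facility [3]. De Keijzer and Schäfer [7] proved that the combination is strongly NP-hard, and observed that the better of these two solutions is a 2-approximation.

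The main result of [7] is the same factor 2 for a much richer model, in which player $i$ has a separate value $v_{ije}\ge0$ for sharing facility $e$ with each player $j$. Thus the known guarantee does not distinguish between players who only count their partners and players who care arbitrarily about who these partners are. This raises the question that we study: *does anonymity make the problem easier to approximate, and how much anonymity is needed?*

We call a game *$\kappa$-anonymous* if, on each facility, every player values his least preferred partner at least $\kappa$ times as much as his most preferred one. Affine games are 1-anonymous, and $\kappa=0$ imposes no restriction.

**Our Contributions.** Our algorithms assume that each player chooses exactly one facility and that every facility is available to every player. Define

$$
\rho(\kappa)=\begin{cases}\dfrac{2}{1+\kappa^2}&\text{if }0<\kappa\le\sqrt2-1,\\[3mm]\dfrac{1+\sqrt{1+2/\kappa}}{2}&\text{if }\sqrt2-1<\kappa\le1.\end{cases}
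$$

For every fixed rational $\kappa\in(0,1]$, we give a deterministic polynomial-time $\rho(\kappa)$-approximation algorithm for $\kappa$-anonymous games with non-negative values (Theorem 1). No smaller constant is achievable unless P = NP (Theorem 2). Hence any fixed amount of anonymity suffices to beat 2. For $\kappa=1$ our hard instances are affine, so the threshold for affine utilities is exactly
$$\rho(1)=\tfrac{1+\sqrt3}{2}\approx1.366 .$$
To our knowledge, 2 was the best factor known for this case, and a PTAS had not been ruled out.

The algorithm rests on the following observation. In iterative rounding, a player who is placed late contributes little to others, because most of his intended partners have already gone elsewhere. In a nearly anonymous game he is useful to strangers too. We therefore guess a *hub*, a facility whose users gain the most from a newcomer, and express this property by one linear inequality. We then stop the rounding at a suitable moment and send everyone who is left to the hub, even if the LP does not put him there at all.

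The factor $\frac{1+\sqrt3}2$ also holds for all non-negative, non-decreasing, convex functions $u_{i,e}(z)$, with no dependence on their degree or curvature (Theorem 4). For polynomials with non-negative coefficients and a fixed set of exponents we obtain a trichotomy (Theorem 5). The problem is solvable in polynomial time, or is strongly NP-hard with a PTAS, or has threshold $\frac{1+\sqrt3}2$. The last case occurs when both constant and linear terms are allowed.

**Related Work.** The closest work is [7], from which we take the model and the basic LP. Blumrosen and Dobzinski [3] solved the linear case and gave a constant-factor algorithm for arbitrary non-negative anonymous utilities.

Bhalgat, Gollapudi and Munagala [2] and Etesami [8] study utilities that are functions of the influence a player receives in a network. For polynomials with non-negative coefficients and degree less than $d$, Etesami obtains a $d$-approximation. In degree one this is again 2.

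The individual rounds of our algorithm are those of Kleinberg and Tardos [11]. This rounding has been applied to maximization problems in [12, 1, 8], and the argument for Lemma 3(b) is the standard one. Giving all leftover elements one label is familiar from multiway cut [4]. The new ingredients are the hub inequality, the choice of the stopping time and the analysis of the hub.

Our reduction starts from the set systems of Feige [9], in the form due to Feige, Lovász and Tetali [10]. Cardinal, Fiorini and Joret [6] and Cardinal and Dumeunier [5] combined these systems with domination arguments on partial sums, and we borrow this idea. The result of [5] already implies that 2 is optimal when no anonymity is assumed (see the end of Section 4).

## 2 Preliminaries

Write $[k]=\{1,\dots,k\}$. A game consists of players $N=[n]$ with $n\ge2$, facilities $E=[m]$, and rational values $v_{ije}\ge0$ for $i,j\in N$ and $e\in E$. The *social welfare* of a strategy profile $s\in E^N$ is
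$$\Pi(s)=\sum_{i\in N}\ \sum_{j:\,s_j=s_i}v_{ijs_i},$$
and $OPT$ denotes its maximum. A $\rho$-approximation is a profile of welfare at least $OPT/\rho$.

The game is *$\kappa$-anonymous* if
$$v_{ije}\ge\kappa\, v_{ij'e}\qquad\text{for all }e\in E,\ i\in N,\ j,j'\in N\setminus\{i\}.$$
This places no condition on the intrinsic values $v_{iie}$, and it does not compare different players $i$ or different facilities. Affine utilities correspond to $v_{ije}=a_{ie}$ for $j\ne i$ and $v_{iie}=a_{ie}+b_{ie}$. As in [7], we call this special case MAX-CG-AFF-EXT.

Fix a rational $\kappa\in(0,1]$, and put $\alpha=1/\rho(\kappa)$ and
$$p=\begin{cases}\kappa&\text{if }\kappa\le\sqrt2-1,\\ 1+\kappa-\sqrt{\kappa^2+2\kappa}&\text{otherwise.}\end{cases}$$
The number $p$ will be the probability that a player is left over. The second expression is decreasing in $\kappa$ and equals $\kappa$ at $\kappa=\sqrt2-1$. Therefore $0<p\le\kappa$ and $p<\frac12$. We also have

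$$\alpha=\frac{1-p^2}{2}+\kappa p\ \le\ 1-p, \tag{1}$$

$$\alpha\,(1+\kappa-p)=\kappa+\frac{(1-p)^2}{2}. \tag{2}$$

In the first case these follow from $\alpha=(1+\kappa^2)/2$ and $\kappa^2+2\kappa\le1$. In the second case they follow from $\alpha=1-p$ and $(1-p)^2=2\kappa p$.

## 3 Nearly Anonymous Externalities

As in [7], we use a variable $x_{i,e}$ for putting $i$ on $e$, and a variable $x_{\{i,j\},e}$ for putting two distinct players $i,j$ on $e$. Let
$$B(x)=\sum_{e}\sum_i v_{iie}x_{i,e},\qquad Q(x)=\sum_e\sum_i\sum_{j\ne i}v_{ije}x_{\{i,j\},e},\qquad H_h(x)=\sum_i x_{i,h}\sum_{j\neq i}v_{ijh}.$$
Thus $H_h(x)$ is the externality that the users of $h$ would receive if all other players joined them. For each candidate hub $h\in E$, let LP($h$) be the following program.

$$
\begin{aligned}
\max\quad&B(x)+Q(x)\\
\text{s.t.}\quad&\textstyle\sum_e x_{i,e}=1&&\forall i\in N&&(3)\\
&0\le x_{\{i,j\},e}\le x_{i,e}&&\forall i\ne j,\ \forall e\in E&&(4)\\
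&\kappa\,Q(x)\le H_h(x)&&&&(5)
\end{aligned}
$$

Without (5), this is the relaxation of [7]. The program is always feasible, since the pair variables may be set to zero.

**Lemma 1.** *In a $\kappa$-anonymous game, LP($h$) has value at least $OPT$ for some $h\in E$.*

*Proof.* Let $x$ be the 0-1 vector of an optimal profile, and let $S_e$ be the set of users of $e$. Put $A_e=\sum_{i\in S_e}\min_{j\ne i}v_{ije}$, and choose $h$ to maximize $A_h$. By $\kappa$-anonymity,
$$\kappa Q(x)\le\sum_{e:\,S_e\ne\emptyset}(|S_e|-1)A_e\le(n-1)A_h\le H_h(x).$$
So $x$ is feasible for LP($h$). □

### 3.1 A $\rho(\kappa)$-Approximate LP-Rounding Algorithm

Let $x$ satisfy (3) and (4). A *round of rate* $d\in(0,1/m]$ chooses $e\in E$ and $\theta\in(0,\frac1{md}]$ independently and uniformly. It *hits* the players $i$ with $x_{i,e}\ge\theta$, and assigns those of them that are still unassigned to $e$. For $z\in[0,1]$, the probability that the round chooses a given facility and some $\theta\le z$ is $dz$. In particular, each player is hit with probability $d$.

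Fix an integer $C\ge4/p^3$ and let $\delta=1/(Cm)$. Let $R$ be the least integer with $(1-\delta)^R\le p$, so that $R=O(m)$. Put $\delta_t=\delta$ for $t<R$, and choose $\delta_R\in(0,\delta]$ such that
$$\prod_{t=1}^R(1-\delta_t)=p.$$

The procedure ROUND($x,h$) starts with all players unassigned and performs independent rounds of rates $\delta_1,\dots,\delta_R$. The players that remain are *left over*, and they are put on $h$. The *status* of a player is the facility that he received in a round, or the symbol $\bot$ if he has received none.

**Lemma 2.** *Let $x$ be rational. Let $\Phi$ be a sum of explicitly given rational-valued functions, each of which depends on the final statuses of at most two players. Then an outcome of ROUND($x,h$) with $\Phi\ge\mathbf E[\Phi]$ can be found in deterministic polynomial time.*

*Proof.* A round of rate $\delta_R$ has the same effect as a round of rate $\delta$ that is performed with probability $\delta_R/\delta$. Hence ROUND is a mixture of two procedures, which perform $R-1$ and $R$ rounds of the rational rate $\delta$. We can compute $R$ because $p$ is a root of a rational quadratic. It suffices to derandomize both procedures and keep the better outcome.

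A round has at most $m(n+1)$ distinct outcomes, each consisting of a facility and a set of hit players. Their probabilities are rational. The statuses of two players form a Markov chain with $(m+1)^2$ states. So the expectation of $\Phi$, given the outcomes of the first $t$ rounds, can be computed exactly in polynomial time. We fix the rounds one by one without decreasing this expectation. □

---

**Algorithm 1** HUB($\kappa$)

1. For every $h\in E$:
   - 1.1. Compute an optimal solution $x$ of LP($h$).
   - 1.2. Apply Lemma 2 to ROUND($x,h$) with $\Phi=\Pi$, and obtain a profile $s^h$.
2. Output a profile $s^h$ of maximum social welfare.

---

**Theorem 1.** *For every fixed rational $\kappa\in(0,1]$, HUB($\kappa$) is a deterministic polynomial-time $\rho(\kappa)$-approximation algorithm for $\kappa$-anonymous games.*

*Proof.* The running time is polynomial by Lemma 2. Let $h$ be as in Lemma 1, let $x$ be optimal for LP($h$), and let $s$ be the output of ROUND($x,h$). Lemma 3 below, together with (4), gives
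$$\mathbf E[\Pi(s)]\ge(1-p)B(x)+\frac{1-p^2}2\,Q(x)+p\,H_h(x).$$
By (5) and (1), this is at least $\alpha(B(x)+Q(x))\ge\alpha\,OPT$. □

It remains to analyze the rounding.

**Lemma 3.** *Let $s$ be the output of ROUND($x,h$), let $i\ne j$, and let $e\ne h$. Then:*

*(a) $\Pr[s_i=e]=(1-p)x_{i,e}$ and $\Pr[s_i=h]=(1-p)x_{i,h}+p$.*

*(b) $\Pr[s_i=s_j=e]\ge\frac{1-p^2}2\min\{x_{i,e},x_{j,e}\}$.*

*(c) $\Pr[s_i=s_j=h]\ge\frac{1-p^2}2\min\{x_{i,h},x_{j,h}\}+p\max\{x_{i,h},x_{j,h}\}$.*

Part (c) is the main point. Its proof uses the following inequality.

**Lemma 4.** *Let $\tau=p^2(1-p/4)$ and $\varphi(z)=\frac{(1-\tau)z}{2-z}-\tau$. Then $(1-y)\varphi(z)\le\frac{(1-p)^2}2\,z$ whenever $0\le z\le y\le1$.*

*Proof.* We may assume $\varphi(z)>0$. Then $z>0$, and it suffices to treat $y=z$. Expanding and then applying the Cauchy–Schwarz inequality, we get
$$\frac{(1-z)\varphi(z)}{z}=1-\Big(\frac\tau z+\frac{1-\tau}{2-z}\Big)\le1-\frac{(\sqrt\tau+\sqrt{1-\tau})^2}{2}=\frac12-\sqrt{\tau(1-\tau)}.$$
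Since $p<\frac12$, we have $\tau(1-\tau)\ge p^2(1-p/4-p^2)\ge p^2(1-p/2)^2$. The right-hand side is therefore at most $\frac12-p+\frac{p^2}2$. □

*Proof (of Lemma 3).* Let $\pi_t=\prod_{u>t}(1-\delta_u)$, so that $\pi_0=p$ and $\pi_R=1$.

(a) Round $t$ assigns an unassigned player $i$ to a facility $f$ with probability $\delta_tx_{i,f}$. So if $i$ is unassigned after round $t$, he is left over with probability $\pi_t$, and he receives $f$ in a later round with probability $(1-\pi_t)x_{i,f}$. Take $t=0$.

(b) Both players are unassigned before round $t$ with probability at least $\prod_{u<t}(1-2\delta_u)$. That round then assigns both to $e$ with probability $\delta_t\min\{x_{i,e},x_{j,e}\}$. The claim follows from
$$\sum_{t=1}^R\delta_t\prod_{u<t}(1-2\delta_u)=\frac12\Big(1-\prod_{t=1}^R(1-2\delta_t)\Big)\ge\frac{1-p^2}2 .$$

(c) Let $y=x_{i,h}$ and $z=x_{j,h}$, and assume $z\le y$. Let $\eta_t$ be the probability that $s_j=h$, given that $j$ is unassigned after round $t$. Then
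$$\eta_t=z+(1-z)\pi_t,\qquad \eta_{t-1}=\delta_tz+(1-\delta_t)\eta_t. \tag{6}$$
Let $g_t$ be the probability that $s_i=s_j=h$, given that both players are unassigned after round $t$. We need a lower bound on $g_0$.

Put $c=\sum_f\min\{x_{i,f},x_{j,f}\}$, and note that $c\ge z$. Round $t$ chooses $h$ and hits both players with probability $\delta_tz$. It chooses $h$ and hits $i$ but not $j$ with probability $\delta_t(y-z)$. It hits neither with probability $1-(2-c)\delta_t$. Therefore
$$g_{t-1}\ge\delta_tz+\delta_t(y-z)\eta_t+\big(1-(2-z)\delta_t\big)g_t .$$
Subtracting this from the recurrence in (6), we see that $\Delta_t=\eta_t-g_t$ satisfies
$$\Delta_{t-1}\le\delta_t(1-y)\eta_t+\big(1-(2-z)\delta_t\big)\Delta_t,\qquad\Delta_R=0 .$$
Let $\sigma_t=\prod_{u\le t}(1-(2-z)\delta_u)$. We have
$$(2-z)\,\sigma_{t-1}\delta_t=\sigma_{t-1}-\sigma_t,\qquad(1-z)\,\sigma_{t-1}\delta_t\pi_t=\sigma_{t-1}\pi_{t-1}-\sigma_t\pi_t .$$
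Unrolling the recurrence and telescoping yields
$$\Delta_0\le(1-y)\sum_{t=1}^R\sigma_{t-1}\delta_t\big(z+(1-z)\pi_t\big)=(1-y)\Big(\frac{(1-\sigma_R)z}{2-z}+p-\sigma_R\Big). \tag{7}$$

Next we bound $\sigma_R$. In the product $p^2=\prod_t(1-\delta_t)^2$, replace the factors by $1-2\delta_t$ one at a time. This gives
$$p^2-\prod_t(1-2\delta_t)\le\sum_t\delta_t^2\prod_{u<t}(1-\delta_u)^2\le\delta\sum_t\delta_t\prod_{u<t}(1-\delta_u)\le\delta\le\frac{p^3}4 .$$
Hence $\sigma_R\ge\prod_t(1-2\delta_t)\ge\tau$. The bound (7) is non-increasing in $\sigma_R$, so $\Delta_0\le(1-y)(\varphi(z)+p)$. By Lemma 4,
$$g_0=\eta_0-\Delta_0\ge z+(1-z)p-(1-y)p-\frac{(1-p)^2}2z=\frac{1-p^2}2\,z+py .\qquad\square$$

### 3.2 A Matching Hardness Result

We now show that the factor of HUB($\kappa$) is optimal.

**Theorem 2.** *Let $\kappa\in(0,1]$ be rational and let $\varepsilon>0$. Unless P = NP, there is no polynomial-time $(\rho(\kappa)-\varepsilon)$-approximation algorithm for $\kappa$-anonymous games. For $\kappa=1$, this holds even for MAX-CG-AFF-EXT.*

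We use the following result of Feige, Lovász and Tetali [10]; see also [6] for this formulation.

**Theorem 3 ([10]).** *Fix $c,\xi>0$. Given a set $U$, an integer $t$, and subsets $T_1,\dots,T_m\subseteq U$ of size $|U|/t$ each, it is NP-hard to distinguish between the following cases.*

- *Yes: some $t$ of the subsets partition $U$.*
- *No: for every $k\le ct$, any $k$ of the subsets cover at most $\big(1-(1-1/t)^k+\xi\big)|U|$ elements.*

We use the set system twice. One population of players determines how valuable the facilities are, and a second population has to be covered by valuable facilities.

*Proof (of Theorem 2).* Fix a rational $r\in(0,\kappa]$ and a small $\xi>0$. Take an instance of Theorem 3 with $c=1/r$. We may assume $t\ge1/\xi$, because otherwise the Yes case can be recognized by enumeration. Let $q=|U|/t$ and $L=\lceil1/\xi\rceil$.

There is a facility $e$ for each subset $T_e$. For every element of $U$ we create one *host* and $L$ *guests*. A player *likes* $e$ if his element lies in $T_e$. The values are as follows.

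- If $i$ is a host who likes $e$, then $v_{ije}=1/q$ for every guest $j$ who likes $e$, and $v_{ije}=\kappa/q$ for every other $j$, including $j=i$.
- If $j$ is a guest who likes $e$, then $v_{jje}=\kappa-r$.
- All other values are zero.

This game is $\kappa$-anonymous. For $\kappa=1$, hosts have linear utilities and guests have constant utilities, so the game is affine.

In the Yes case, send every player to the part of the partition that contains his element. Each guest then meets $q$ hosts, so
$$OPT\ge L|U|\,(1+\kappa-r). \tag{8}$$

In the No case, consider any profile. Let $qz_e$ be the number of hosts who are on $e$ and like $e$. Then $z_e\in[0,1]$ and $\sum_ez_e\le t$. Charge each term $v_{ije}$ of the welfare to player $j$. A host on $e$ is charged $\kappa z_e\le1$. A guest on $e$ is charged $\kappa+z_e-r$ if he likes $e$, and $\kappa z_e\le\kappa$ otherwise.

Renumber the facilities so that $z_1\ge z_2\ge\cdots$. Let $K$ be the number of facilities with $z_e>r$, and note that $K\le t/r=ct$. Put $y_e=|T_e\setminus(T_1\cup\dots\cup T_{e-1})|/q$. Grouping the guests by the first facility that they like, we obtain
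$$\frac{\Pi}{L|U|}\le\frac1L+\kappa+\frac1t\sum_{e=1}^Ky_e(z_e-r). \tag{9}$$

Both $q\sum_{e\le k}y_e$ and $q\sum_{e\le k}z_e$ are at most $|T_1\cup\dots\cup T_k|$. For the second sum, this holds because each element has only one host. With $\gamma_e=(1-1/t)^{e-1}$, the No condition therefore gives
$$\max\Big\{\sum_{e\le k}y_e,\ \sum_{e\le k}z_e\Big\}\le\sum_{e\le k}\gamma_e+\xi t\qquad\text{for all }k\le K.$$
By summation by parts, $\sum_{e\le K}w_ey_e$ and $\sum_{e\le K}w_ez_e$ are both at most $\sum_{e\le K}w_e\gamma_e+\xi t$, for any weights $1\ge w_1\ge\dots\ge w_K\ge0$. Apply this first to $y$ with $w_e=z_e-r$, and then to $z$ with $w_e=\gamma_e$:
$$\sum_{e\le K}y_e(z_e-r)\le\sum_{e\le K}\gamma_e(z_e-r)+\xi t\le\sum_{e\le K}(\gamma_e^2-r\gamma_e)+2\xi t .$$
Let $G=(1-1/t)^K$. Summing the geometric series and using $1/t\le\xi$, we get
$$\frac1t\sum_{e\le K}(\gamma_e^2-r\gamma_e)=\frac{1-G^2}{2-1/t}-r(1-G)\le\frac{1-G^2}2-r(1-G)+\xi=\frac{(1-r)^2-(G-r)^2}2+\xi .$$
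Together with (9), this shows that in the No case
$$OPT\le L|U|\Big(\kappa+\frac{(1-r)^2}2+4\xi\Big). \tag{10}$$

Since $0<p\le\kappa$, we can take $r$ arbitrarily close to $p$. By (2), the ratio of the bounds (8) and (10) tends to $\rho(\kappa)$ as $r\to p$ and $\xi\to0$. For suitable constants $r$ and $\xi$, a $(\rho(\kappa)-\varepsilon)$-approximation algorithm would thus distinguish the two cases. □

**Corollary 1.** *MAX-CG-AFF-EXT has a deterministic polynomial-time $\frac{1+\sqrt3}2$-approximation algorithm. No smaller constant factor is achievable unless P = NP.*

## 4 Variations on the Problem

We now consider anonymous utilities $u_{i,e}:[n]\to\mathbb Q_{\ge0}$, given by their values. The social welfare is $\sum_iu_{i,s_i}(n_{s_i})$, where $n_e$ is the number of users of $e$.

**Convex Utilities.** A function $u$ on $[n]$ is convex if the differences $u(z+1)-u(z)$ are non-decreasing.

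**Theorem 4.** *If all functions $u_{i,e}$ are non-negative, non-decreasing and convex, then there is a deterministic polynomial-time $\frac{1+\sqrt3}2$-approximation algorithm. No smaller constant factor is achievable unless P = NP.*

We will replace the utilities by their tangents. Tangents can have negative intercepts, so Theorem 1 does not apply, and the hub needs a different analysis. For ROUND($x,h$), define $M_i=1$ if $i$ receives $h$ in a round, $M_i=x_{i,h}$ if $i$ is left over, and $M_i=0$ otherwise.

**Lemma 5.** *For every player $i$, we have $\mathbf E[M_i]=x_{i,h}$ and $\mathbf E[M_i\,n_h]\ge x_{i,h}\,\mathbf E[n_h]$.*

*Proof.* Let $y=x_{i,h}$. Given that $i$ is unassigned after round $t$, the expectation of $M_i$ is $(1-\pi_t)y+\pi_ty=y$. This proves the first claim.

For the second, we show that $\mathbf E[M_i\mathbf 1_{s_j=h}]\ge y\Pr[s_j=h]$ for every $j$. For $j=i$ the left-hand side equals $y$. For $j\ne i$, let $z=x_{j,h}$ and $\mu=\min\{y,z\}$, and define $\eta_t$ as in (6). Let $G_t$ be the expectation of $M_i\mathbf 1_{s_j=h}$, given that both players are unassigned after round $t$.

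We prove $G_t\ge y\eta_t$ by backward induction, starting from $G_R=y$. Round $t$ hits neither player with probability at least $1-(2-\mu)\delta_t$. Hence
$$
\begin{aligned}
G_{t-1}&\ge\delta_t\big(\mu+(y-\mu)\eta_t+(z-\mu)y\big)+\big(1-(2-\mu)\delta_t\big)y\eta_t\\
&=y\eta_{t-1}+\delta_t\mu(1-y)(1-\eta_t)\ \ge\ y\eta_{t-1}.
\end{aligned}
$$
The case $t=0$ is the required inequality. □

*Proof (of Theorem 4).* Hardness follows from Corollary 1. For the algorithm we use the constants for $\kappa=1$. Thus $p=2-\sqrt3$ and $\frac{1-p^2}2+p=1-p=1/\rho(1)$.

A *label* is a pair $\lambda=(e,k)\in E\times[n]$. Put $a_{i\lambda}=u_{i,e}(k)-u_{i,e}(k-1)$ if $k\ge2$, and $a_{i\lambda}=0$ if $k=1$. Then $a_{i\lambda}\ge0$, and the affine function
$$f_{i\lambda}(z)=u_{i,e}(k)+a_{i\lambda}(z-k)$$
is at most $u_{i,e}(z)$ on $[n]$. We assign labels $s_i$ to the players, and send each player with label $(e,k)$ to facility $e$. Let $n_\lambda$ be the number of players with label $\lambda$. By monotonicity, a player $i$ with label $\lambda$ has utility at least $\max\{0,f_{i\lambda}(n_\lambda)\}$.

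For a hub label $h=(e,k)$, define
$$W=\sum_iu_{i,e}(k)\,x_{i,h},\qquad B'=\sum_{\lambda\ne h}\sum_if_{i\lambda}(1)\,x_{i,\lambda},\qquad Q'=\sum_{\lambda\ne h}\sum_i\sum_{j\ne i}a_{i\lambda}\,x_{\{i,j\},\lambda}.$$
We maximize $W+B'+Q'$ subject to (3) and (4), with labels in place of facilities, and
$$\sum_ix_{i,h}=k,\qquad Q'\le(n-k)\sum_ia_{ih}x_{i,h}. \tag{11}$$

For some $h$ this LP has value at least $OPT$. To see this, take an optimal profile and label each player by his facility and its number of users. Among the labels that occur, let $h$ maximize $A_\lambda=\sum_{i:\,s_i=\lambda}a_{i\lambda}$. The objective equals $OPT$. Summing over the other labels that occur, we have $Q'=\sum_{\lambda\ne h}(n_\lambda-1)A_\lambda\le(n-k)A_h$, so (11) holds.

Apply ROUND, on the set of labels, to an optimal solution $x$ of this LP. Since $M_i\in[0,1]$, and $M_i=0$ unless $s_i=h$, the resulting welfare is at least
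$$\Phi=\sum_{i:\,s_i\ne h}f_{is_i}(n_{s_i})+\sum_iM_i\,f_{ih}(n_h).$$

In the first sum, write $f_{i\lambda}(n_\lambda)=f_{i\lambda}(1)+a_{i\lambda}(n_\lambda-1)$. By Lemma 3(a) and (b), its expectation is at least $(1-p)B'+\frac{1-p^2}2Q'$. Part (a) is an equality, so negative values of $f_{i\lambda}(1)$ do no harm.

For the second sum, Lemma 3(a) and (11) give $\mathbf E[n_h]=k+p(n-k)$. By Lemma 5 and (11), its expectation is at least
$$\sum_ix_{i,h}\big(u_{i,e}(k)+a_{ih}\,p(n-k)\big)\ge W+pQ'.$$

Adding the two bounds and using $W\ge0$, we obtain
$$\mathbf E[\Phi]\ge W+(1-p)(B'+Q')\ge(1-p)\,OPT.$$
The function $\Phi$ has the form required by Lemma 2. The algorithm applies that lemma for each of the $mn$ hub labels and returns the best profile. □

**Polynomial Utilities.** Fix a finite non-empty set $D$ of non-negative integers. Consider utilities $u_{i,e}(z)=\sum_{d\in D}c_{ied}\,z^d$ with rational coefficients $c_{ied}\ge0$.

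**Theorem 5.** *For these utilities, the following holds.*

*(i) If $0\notin D$ or $D=\{0\}$, an optimal profile can be found in polynomial time.*

*(ii) If $0\in D$, $1\notin D$ and $D\ne\{0\}$, the problem is strongly NP-hard and has a PTAS.*

*(iii) If $0,1\in D$, the factor $\frac{1+\sqrt3}2$ is achievable in polynomial time, and no smaller constant is unless P = NP.*

*Proof.* Part (iii) follows from Theorem 4 and Corollary 1. For the other parts, let $V_e=\sum_iu_{i,e}(n)$ be the welfare obtained by putting everyone on $e$. Note that $V_e\le OPT$.

(i) The case $D=\{0\}$ is trivial. If $0\notin D$, the argument is that of the linear case [3]. The users of $e$ have total utility at most $(n_e/n)V_e$, so $OPT=\max_eV_e$.

(ii) Call a facility *large* if $n_e>\varepsilon n$ in a fixed optimal profile. On any other facility $e$, the non-constant terms contribute at most $(n_e/n)^2V_e\le\varepsilon(n_e/n)\,OPT$. Ignoring all these terms loses at most $\varepsilon\,OPT$.

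There are at most $1/\varepsilon$ large facilities, so we can enumerate them together with their numbers $n_e$. For each large $e$, create $n_e$ slots, each worth $u_{i,e}(n_e)$ to player $i$. Add further slots, up to a total of $n$, each worth $\max_ec_{ie0}$ to player $i$. A player in such a slot goes to a facility attaining this maximum. For the correct guess, a maximum-weight assignment of players to slots has weight at least $(1-\varepsilon)OPT$. By monotonicity, the resulting welfare is at least this weight.

For hardness we reduce from Exact Cover by 3-Sets. The elements are the players and the triples are the facilities. Fix $d\in D$ with $d\ge2$. Let $u_{i,e}(z)=n^{d+1}+z^d$ if triple $e$ contains $i$, and $u_{i,e}=0$ otherwise. If some player is on a triple that does not contain him, the welfare is at most $(n-1)(n^{d+1}+n^d)<n^{d+2}$. Otherwise it is at most $n^{d+2}+3^dn$, with equality exactly when the triples in use form an exact cover. □

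**Restricted Strategy Sets.** The 2-approximation of [7] also works when each player may use only some of the facilities. Our algorithms need every player to be able to move to the hub, and this assumption cannot be dropped.

Cardinal and Dumeunier [5, Theorem 3] consider assigning elements to sets that contain them so as to maximize the sum of the squared part sizes. They show that no factor below 2 is achievable unless P = NP. Their problem is exactly the game with restricted strategy sets and the common utility function $u(z)=z$. It can also be written with unrestricted strategy sets, by letting $v_{ije}=1$ if set $e$ contains both $i$ and $j$, and $v_{ije}=0$ otherwise. So the threshold returns to 2 if either access to all facilities or near-anonymity is given up.
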